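\documentclass[11pt,reqno]{amsart}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E\,}
\newcommand{\dv}{\mathrm d}
\newcommand{\re}{\mathrm{Re}\,}
\newcommand{\im}{\mathrm{Im}\,}

\begin{document}

\title[Rank-one spherical functions at high temperature]{Rank-one spherical functions at high temperature via the differentiated Markov--Krein identity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of Zhang's limit theorems for the rank-one multivariate Bessel and Heckman--Opdam functions, for empirical measures converging in an extended Wasserstein distance. A single argument covers $N\beta_N/2\to c$ for every $c\ge0$, where previously $c=0$ or $c>1$ was required. It uses neither contour integrals nor the Dirichlet process. For arguments off the imaginary axis we assume that the corresponding exponential or power moment of the empirical measures converges. The original statements omit this condition. We show that they are false without it, and that their conclusion at a real argument implies it.
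\end{abstract}

\maketitle

\section{Introduction and Main results}

\subsection{Overview}

Spherical functions play for invariant random matrices the part that $e^{ux}$ and $x^u$ play for random variables. Let $A$ be a real symmetric ($\beta=1$) or Hermitian ($\beta=2$) matrix with eigenvalues $a_1,\ldots,a_N$, and let $v$ be a uniform unit vector. In rank one the additive and multiplicative spherical functions are
\[
\E e^{u\,v^*Av}\qquad\text{and}\qquad \E(v^*Av)^u,
\]
the latter for positive definite $A$. The \emph{multivariate Bessel function} and the \emph{Heckman--Opdam hypergeometric function} extend them to all $\beta>0$.

For $\beta=1,2$ their large $N$ behaviour is described by the $R$- and $S$-transforms of free probability \cite{GM05,MP20}. We are concerned with $\beta=\beta_N>0$ tending to zero so that
\begin{equation}\label{regime}
c_N:=\frac{N\beta_N}{2}\longrightarrow c\in[0,\infty).
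\end{equation}
The case $c=0$ is the \emph{classical regime}, and $c>0$ is the \emph{high-temperature regime}. Mergny and Potters \cite{MP22} and Benaych-Georges, Cuenca and Gorin \cite{BGCG22} found that, for measures having all moments, the high-temperature limit of the Bessel function is governed by the Markov--Krein correspondence. Zhang \cite{Zha25} treated heavy-tailed measures and the Heckman--Opdam function, for $c=0$ and $c>1$. The proof in \cite{Zha25} derives contour integrals for the transforms of the mean of a Dirichlet process and matches them with formulas of Cuenca \cite{Cue18,Cue21}. It then uses a Taylor expansion when $c=0$, and estimates a contour integral when $c>1$.

Here we differentiate the finite Markov--Krein identity once and cancel a factor $c_N$. The resulting identity does not degenerate at $c=0$, and it yields both tightness and the limit in the two regimes at once. The closest earlier argument is that of Nakano, Trinh and Trinh \cite{NTT25,NTT26}, who take limits in the undifferentiated identity at fixed $c>0$. Section~\ref{s4} gives the origin of each ingredient.

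\subsection{Preliminaries and main results}

\subsubsection{Probability measures and convergence assumptions}

Logarithms and powers are principal branches. Throughout, $\rho$ is a probability measure on $\R$ with $\int\log(1+x^2)\rho(\dv x)<\infty$, and
\[
g_\rho(z):=\int_\R\log(z-x)\,\rho(\dv x),\qquad z\in\C\setminus\R.
\]
For $c>0$, the \emph{Markov--Krein correspondence} assigns to $\rho$ the probability measure $\rho^{(c)}$ with
\begin{equation}\label{MK}
\int_\R\frac{\rho^{(c)}(\dv x)}{(z-x)^c}=e^{-c\,g_\rho(z)},\qquad z\in\C\setminus\R.
\end{equation}
Its existence and uniqueness are classical \cite{CR90,LR04}; Proposition~\ref{weak} reproves them for the measures we need. We put $\rho^{(0)}:=\rho$.

Given real points $a_1^{(N)}>\dots>a_N^{(N)}$, let $\rho_N:=\frac1N\sum_j\delta_{a_j^{(N)}}$. As in \cite{Zha25}, for $0<\eta<1$ we use the extended Wasserstein distance
\[
\dv_{W_\eta}(\mu,\nu):=\sup\left\{\Big|\int h\,\dv\mu-\int h\,\dv\nu\Big|\;:\;|h(x)-h(y)|\le\min\{|x-y|,|x-y|^\eta\}\right\}.
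\]

\begin{assumption}[Deterministic points]\label{a1}
For some $0<\eta<1$, $\dv_{W_\eta}(\rho_N,\rho)\to0$.
\end{assumption}

\begin{assumption}[Random points]\label{a2}
The measure $\rho$ is deterministic and, for some $0<\eta<1$, $\dv_{W_\eta}(\rho_N,\rho)\to0$ in probability.
\end{assumption}

Either assumption already gives the logarithmic moment of $\rho$: take $h=\min\{(1+|x|)^\eta,K\}$ and let $K\to\infty$.

\subsubsection{Symmetric functions}

For integers $\lambda_1\ge\dots\ge\lambda_N$, let $P_\lambda(x_1,\ldots,x_N)$ be the Macdonald polynomial with parameters $q,t$. Negative parts are allowed through the rule $P_{\lambda+(1,\ldots,1)}=x_1\cdots x_NP_\lambda$. Given $\theta>0$ and $r_1>\dots>r_N$, set $q=e^{-\varepsilon}$, $t=q^\theta$ and $\lambda_j=\lfloor r_j/\varepsilon\rfloor$. The Heckman--Opdam and Bessel functions are the limits (see \cite{BG15,Zha25})
\begin{equation}\label{def}
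\mathcal F_{\vec r}(\vec y;\theta):=\lim_{\varepsilon\to0^+}\frac{P_\lambda(e^{\varepsilon y_1},\ldots,e^{\varepsilon y_N})}{P_\lambda(1,t,\ldots,t^{N-1})},\qquad
\mathcal B_{\vec a}(\vec y;\theta):=\lim_{\delta\to0^+}\mathcal F_{\delta\vec a}(\vec y/\delta;\theta).
\end{equation}
Their rank-one versions are
\begin{equation}\label{rankone}
\mathcal F_{\vec r}(u;N,\theta):=\mathcal F_{\vec r}(u,-\theta,\ldots,-(N-1)\theta;\theta),\qquad
\mathcal B_{\vec a}(u;N,\theta):=\mathcal B_{\vec a}(u,0,\ldots,0;\theta).
\end{equation}

\begin{remark}[The shift]
The first function in \eqref{rankone} is the one defined in \cite[(49)]{MP20} and computed in \cite[Proposition 3.2]{Zha25}. The notation $(u,0,\ldots,0)$ used for it in \cite{Zha25} must be read with this shift. Without the shift, replacing $\vec a$ by $b\vec a$ would multiply $\mathcal F_{\log\vec a}$ by $b^{u+\theta N(N-1)/2}$, whereas a Mellin transform is multiplied by $b^u$.
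\end{remark}

\subsubsection{Main results}

The three theorems are numbered as in \cite{Zha25}. In each, $\beta_N$ is any positive sequence satisfying \eqref{regime}, so both regimes are included.

\begin{theorem}[The Fourier transform]\label{thmF}
Suppose that Assumption~\ref{a1} holds. Let $u\in\C$ and $s=\re u$. If $s\ne0$, suppose also that
\begin{equation}\label{momF}
\int e^{sx}\rho_N(\dv x)\longrightarrow\int e^{sx}\rho(\dv x)<\infty.
\end{equation}
Then $e^{ux}$ is $\rho^{(c)}$-integrable and
\begin{equation}\label{limF}
\lim_{N\to\infty}\mathcal B_{\vec a^{(N)}}\Big(u;N,\frac{\beta_N}2\Big)=\int e^{ux}\rho^{(c)}(\dv x).
\end{equation}
\end{theorem}

\begin{theorem}[The Fourier transform for random points]\label{thmR}
Under Assumption~\ref{a2}, for every $u\in i\R$,
\[
\lim_{N\to\infty}\E\mathcal B_{\vec a^{(N)}}\Big(u;N,\frac{\beta_N}2\Big)=\int e^{ux}\rho^{(c)}(\dv x).
\]
\end{theorem}

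\begin{theorem}[The Mellin transform]\label{thmM}
Suppose that Assumption~\ref{a1} holds and that all points are positive. Let $u\in\C$ and $s=\re u$. If $s>0$ put $0^u=0$; if $s\le0$ suppose that $\rho(\{0\})=0$. If $s\ne0$, suppose also that
\begin{equation}\label{momM}
\int x^s\rho_N(\dv x)\longrightarrow\int x^s\rho(\dv x)<\infty.
\end{equation}
Then $x^u$ is $\rho^{(c)}$-integrable and
\begin{equation}\label{limM}
\lim_{N\to\infty}\mathcal F_{\log\vec a^{(N)}}\Big(u;N,\frac{\beta_N}2\Big)=\int x^u\rho^{(c)}(\dv x).
\end{equation}
\end{theorem}

When $s\ne0$, these hypotheses differ from those printed in \cite{Zha25}, which ask only for a finite moment of the limit $\rho$. The next result shows that the change is forced.

\begin{proposition}[The moment conditions]\label{sharp}\
\begin{enumerate}
\item There are positive points satisfying Assumption~\ref{a1}, with $\rho$ uniform on $[0,1]$, for which \eqref{limF} and \eqref{limM} fail at $u=1$ for every sequence $\beta_N$ as in \eqref{regime}.
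\item Let $s\in\R$ and $\int e^{sx}\rho(\dv x)<\infty$. If \eqref{limF} holds at $u=s$ for every positive sequence $\beta_N=o(1/N)$, then \eqref{momF} holds. For positive points the same is true of $x^s$, \eqref{limM} and \eqref{momM}.
\end{enumerate}
\end{proposition}

\begin{remark}[Relation to the original statements]\
\begin{enumerate}
\item By part (1), Theorems 1.1 and 1.3 of \cite{Zha25} are false as printed. The gap is the last step of their proof, where weak convergence is applied to an unbounded function. By part (2), our theorems cover every sequence $\rho_N$ and every line $\re u=s$ on which the printed conclusions hold with finite limits.
\item At high temperature we remove the restriction $c>1$ from all three theorems, and the restriction $\re u\ge1$ from Theorem~\ref{thmM}. Theorem~\ref{thmR} now includes the classical regime. These extensions were left open in \cite{Zha25}.
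\item Assumption~\ref{a2} is weaker than the original one, which requires $\E\dv_{W_\eta}(\rho_N,\rho)\to0$ and a uniform exponential moment of this distance.
\end{enumerate}
\end{remark}

\subsubsection{Strategy of the proofs}

Let $X_N$ be the average of the points with symmetric Dirichlet weights of parameter $\beta_N/2$.

\smallskip\noindent\emph{Step I.} The Stieltjes transform of order $c_N+1$ of $X_N$ is explicit. Letting $N\to\infty$ shows that the law of $X_N$ tends to $\rho^{(c)}$ (Proposition~\ref{weak}).

\smallskip\noindent\emph{Step II.} Averaging preserves uniform integrability of $e^{sx}$ and $x^s$ (Lemma~\ref{tails}).

\smallskip\noindent\emph{Step III.} The rank-one functions equal $\E e^{uX_N}$ and $\E X_N^u$, by a comparison of integer moments (Proposition~\ref{rep}).

\subsubsection{Organisation of the paper}

Section~\ref{s2} contains Steps I and II. Section~\ref{s3} contains Step III and the proofs of the main results. Section~\ref{s4} discusses earlier work.

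\section{Dirichlet averages and the Markov--Krein correspondence}\label{s2}

\subsection{Finite Dirichlet averages}

Fix $N$, $\theta>0$ and $\vec a\in\R^N$. Let $(w_1,\ldots,w_N)$ have density proportional to $\prod_jw_j^{\theta-1}$ on the simplex $\{w_j\ge0,\ \sum_jw_j=1\}$, and put
\[
X:=w_1a_1+\dots+w_Na_N.
\]
Write $(b)_m=\Gamma(b+m)/\Gamma(b)$ and $|m|=\sum_jm_j$. Dirichlet's integral states that, for real $m_j\ge0$,
\begin{equation}\label{dir}
\E\prod_jw_j^{m_j}=\frac{\prod_j(\theta)_{m_j}}{(N\theta)_{|m|}}.
\end{equation}
By the multinomial theorem, with the sum running over non-negative integer vectors,
\begin{equation}\label{moments}
\frac{(N\theta)_k}{k!}\,\E X^k=\sum_{|m|=k}\prod_j\frac{(\theta)_{m_j}}{m_j!}\,a_j^{m_j},\qquad k=0,1,2,\ldots
\end{equation}
Multiply by $z^{-N\theta-k}$ and sum over $k$, for non-real $z$ with $|z|>\max_j|a_j|$. The binomial series gives the finite Markov--Krein identity
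\begin{equation}\label{finiteMK}
\E(z-X)^{-N\theta}=\prod_j(z-a_j)^{-\theta},
\end{equation}
which extends to all $z\in\C\setminus\R$ by analyticity.

\subsection{Convergence of measures}

Let $X_N$ be the variable $X$ for $\vec a=\vec a^{(N)}$ and $\theta=\beta_N/2$, and let $\mu_N$ be its law. Then \eqref{finiteMK} reads
\begin{equation}\label{MKN}
\int\frac{\mu_N(\dv x)}{(z-x)^{c_N}}=e^{-c_Ng_{\rho_N}(z)}.
\end{equation}
Differentiating in $z$ and dividing by $-c_N$, we obtain the identity on which the proof rests:
\begin{equation}\label{key}
\int\frac{\mu_N(\dv x)}{(z-x)^{c_N+1}}=g_{\rho_N}'(z)\,e^{-c_Ng_{\rho_N}(z)},\qquad\text{where}\quad g_{\rho_N}'(z)=\int\frac{\rho_N(\dv x)}{z-x}.
\end{equation}

\begin{proposition}\label{weak}
Suppose that Assumption~\ref{a1} and \eqref{regime} hold. If $c>0$, exactly one probability measure $\rho^{(c)}$ satisfies \eqref{MK}. For every $c\ge0$, $\mu_N\to\rho^{(c)}$ weakly.
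\end{proposition}

\begin{proof}
\emph{Passing to the limit.} Fix $z\in\C\setminus\R$. The function $v\mapsto|z-v|^{-1}$ is bounded and belongs to $L^{1/(1-\eta)}(\R)$. By H\"older's inequality, for $x<y$,
\[
|\log(z-x)-\log(z-y)|\le\int_x^y\frac{\dv v}{|z-v|}\le C_{z,\eta}\min\{|x-y|,|x-y|^\eta\}.
\]
Hence $g_{\rho_N}(z)\to g_\rho(z)$. Bounded Lipschitz functions obey a bound of the same form, so $\rho_N\to\rho$ weakly and $g_{\rho_N}'(z)\to g_\rho'(z)$.

By Helly's theorem, every subsequence of $(\mu_N)$ has a further subsequence converging vaguely to a measure $\mu$ of mass at most one. If $p_N\to p>0$, then $(z-x)^{-p_N}\to(z-x)^{-p}$ uniformly in $x\in\R$, and this limit vanishes as $|x|\to\infty$. Therefore \eqref{key} gives
\begin{equation}\label{limit}
\int\frac{\mu(\dv x)}{(z-x)^{c+1}}=g_\rho'(z)\,e^{-c\,g_\rho(z)},\qquad z\in\C\setminus\R.
\end{equation}

\emph{No mass is lost.} Multiplying \eqref{limit} by $z^{c+1}$ gives
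\[
\int\frac{\mu(\dv x)}{(1-x/z)^{c+1}}=\int\frac{\rho(\dv x)}{1-x/z}\;\exp\Big(-c\int\log(1-x/z)\,\rho(\dv x)\Big).
\]
Take $z=iy$ with $y\ge1$, so that $1\le|1-x/z|\le(1+x^2)^{1/2}$. As $y\to\infty$, dominated convergence yields $\mu(\R)=1$. The convergence to $\mu$ is thus weak.

\emph{The limit is unique.} For $y>0$, Euler's integral and Fubini's theorem give
\[
\int\frac{\mu(\dv x)}{(iy-x)^{c+1}}=\frac{1}{i^{c+1}\Gamma(c+1)}\int_0^\infty e^{-y\tau}\,\tau^c\Big(\int e^{-i\tau x}\mu(\dv x)\Big)\dv\tau.
\]
The Laplace transform is injective, so \eqref{limit} determines the characteristic function of $\mu$ on a half-line, and then on $\R$ by conjugation. Thus $\mu$ is the only probability measure satisfying \eqref{limit}, and the whole sequence $\mu_N$ converges to it.

If $c=0$, then $\rho$ satisfies \eqref{limit}, so $\mu=\rho$. If $c>0$, letting $N\to\infty$ in \eqref{MKN} shows that $\mu$ solves \eqref{MK}. Any solution of \eqref{MK} satisfies \eqref{limit} by differentiation, and so equals $\mu$.
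\end{proof}

\subsection{Tails}

We use a standard fact \cite[Theorems 3.5 and 3.6]{Bil99}. Suppose that $Z_N\to Z$ in law. If $(Z_N)$ is uniformly integrable, then $Z$ is integrable and $\E Z_N\to\E Z$. Conversely, if all these variables are non-negative and integrable and $\E Z_N\to\E Z$, then $(Z_N)$ is uniformly integrable.

\begin{lemma}\label{tails}
Let $f(x)=e^{sx}$ under the hypotheses of Theorem~\ref{thmF}, or $f(x)=x^s$ under those of Theorem~\ref{thmM}. Then the variables $f(X_N)$ are uniformly integrable.
\end{lemma}

\begin{proof}
Put $\alpha=s$ if $f(x)=x^s$ with $0<s<1$, and $\alpha=1$ otherwise. For $K>0$, dropping the superscript $(N)$, we have
\[
f(X_N)\le K+\sum_{j:\,f(a_j)>K}w_j^\alpha f(a_j).
\]
When $\alpha=1$ this holds because $f$ is convex. When $\alpha<1$ it follows by applying the increasing subadditive function $x^s$ to $X_N\le K^{1/s}+\sum_{f(a_j)>K}w_ja_j$. Taking expectations and using \eqref{dir},
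\[
\E\big(f(X_N)-K\big)_+\le N\,\E w_1^\alpha\int_{\{f>K\}}f\,\dv\rho_N,\qquad
N\,\E w_1^\alpha=\frac{\Gamma(c_N/N+\alpha)\,\Gamma(c_N+1)}{\Gamma(c_N/N+1)\,\Gamma(c_N+\alpha)}.
\]
The last quantity is bounded, since $c_N$ is bounded and $\alpha>0$. We have $\rho_N\to\rho$ weakly and $\int f\,\dv\rho_N\to\int f\,\dv\rho<\infty$, so the converse above gives $\sup_N\int_{\{f>K\}}f\,\dv\rho_N\to0$ as $K\to\infty$. Hence $\sup_N\E(f(X_N)-K)_+\to0$, which is uniform integrability.
\end{proof}

\section{Proof of the main theorems}\label{s3}

\subsection{Integral representations for symmetric functions}

We need three textbook properties of Macdonald polynomials, valid for $0<q,t<1$. Equation numbers refer to \cite[Chapter VI]{Mac95}.

\begin{enumerate}
\item[(M1)] \emph{Positivity}, from the tableau formula $(7.13')$. One has $P_\lambda=\sum_mp_mx_1^{m_1}\cdots x_N^{m_N}$ with $p_m\ge0$, where $|m|=|\lambda|$ and $\lambda_N\le m_j\le\lambda_1$.
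\item[(M2)] \emph{Symmetry}. For $k=0,1,2,\ldots$ and $(k)=(k,0,\ldots,0)$,
\[
\frac{P_\lambda(q^{-k},t,\ldots,t^{N-1})}{P_\lambda(1,t,\ldots,t^{N-1})}
=\frac{P_{(k)}(q^{-\lambda_1},q^{-\lambda_2}t,\ldots,q^{-\lambda_N}t^{N-1})}{P_{(k)}(1,t,\ldots,t^{N-1})}.
\]
This is (6.6) for the parameters $q^{-1},t^{-1}$, which give the same polynomials by (4.14). Adding $1$ to every part of $\lambda$ multiplies both sides by $q^{-k}$, so negative parts are allowed.
\item[(M3)] \emph{One row}, from (2.8) and (4.9). The polynomial $P_{(k)}$ is a constant multiple of
\[
\sum_{|m|=k}\prod_j\frac{(t;q)_{m_j}}{(q;q)_{m_j}}\,x_j^{m_j},\qquad\text{where}\quad (b;q)_n=\prod_{l=0}^{n-1}(1-bq^l).
\]
\end{enumerate}

The following formulas are known; see \cite[(33)]{MP22} and \cite[Corollary 3.3]{Zha25}. We prove them directly from the definitions.

\begin{proposition}\label{rep}
For all $\theta>0$ and $u\in\C$,
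\[
\mathcal F_{\log\vec a}(u;N,\theta)=\E X^u\quad(\text{for positive }\vec a),\qquad\quad
\mathcal B_{\vec a}(u;N,\theta)=\E e^{uX}\quad(\text{for real }\vec a).
\]
\end{proposition}

\begin{proof}
Using (M1), choose $m$ at random with probability proportional to $p_m\prod_jt^{(j-1)m_j}$, and put $\xi=\varepsilon m$. Then $r_N-\varepsilon\le\xi_j\le r_1$, and the ratio in \eqref{def} equals
\begin{equation}\label{laplace}
\E\exp\sum_j\big(y_j+(j-1)\theta\big)\xi_j.
\end{equation}
In particular $\mathcal F_{\vec r}(u;N,\theta)=\lim_{\varepsilon\to0}\E e^{u\xi_1}$.

Take $\vec r=\log\vec a$. The left side of (M2) is $\E e^{k\xi_1}$. As $\varepsilon\to0$ we have $q^{-\lambda_j}t^{j-1}\to a_j$ and $(t;q)_n/(q;q)_n\to(\theta)_n/n!$. By (M3), the right side of (M2) therefore tends to the sum in \eqref{moments} divided by its value at $(1,\ldots,1)$, which is $\E X^k$. So all moments of $e^{\xi_1}$ converge to those of $X$. For $\varepsilon\le1$ both variables lie in $[a_N/e,a_1]$, where $x^u$ is a uniform limit of polynomials. Hence $\E e^{u\xi_1}\to\E X^u$, which is the first formula.

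Now take $\vec r=\delta\vec a$, $y_1=u/\delta$ and $\varepsilon\le\delta$. Then $|\xi_j|\le\delta(1+\max_l|a_l|)$, so $e^{y_1\xi_1}$ is bounded. Changing $y_j$ from $0$ to $-(j-1)\theta$ for $j\ge2$ thus changes \eqref{laplace} by $O(\delta)$, uniformly in $\varepsilon$. By the first formula,
\[
\mathcal F_{\delta\vec a}(u/\delta,0,\ldots,0;\theta)=\E\Big(\sum_jw_je^{\delta a_j}\Big)^{u/\delta}+O(\delta).
\]
Since $\sum_jw_je^{\delta a_j}=1+\delta X+O(\delta^2)$ uniformly on the simplex, the right side tends to $\E e^{uX}$.
\end{proof}

\subsection{Proofs for Theorems~\ref{thmF} and~\ref{thmM}}

By Proposition~\ref{rep}, the left sides of \eqref{limF} and \eqref{limM} are the limits of $\E e^{uX_N}$ and $\E X_N^u$. By Proposition~\ref{weak}, $X_N$ converges in law to $\rho^{(c)}$. By Lemma~\ref{tails}, the moduli $e^{sX_N}$ and $X_N^s$ are uniformly integrable. This proves Theorem~\ref{thmF}. It also proves Theorem~\ref{thmM} for $s>0$, since $x^u$ is then continuous on $[0,\infty)$.

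For $s\le0$ it remains to check that $\rho^{(c)}$ does not charge the discontinuity of $x^u$ at $0$. For $L>0$, convexity gives $\E e^{-LX_N}\le\int e^{-Lx}\rho_N(\dv x)$. Letting $N\to\infty$ and then $L\to\infty$ yields $\rho^{(c)}(\{0\})\le\rho(\{0\})=0$. \qed

\subsection{Proof for Theorem~\ref{thmR}}

Every subsequence has a further subsequence along which $\dv_{W_\eta}(\rho_N,\rho)\to0$ almost surely. The proof of Theorem~\ref{thmF} applies equally to subsequences, so along this one \eqref{limF} holds almost surely. For $u\in i\R$ the Bessel function has modulus at most one, by Proposition~\ref{rep}. Bounded convergence finishes the proof. \qed

\subsection{Proof for Proposition~\ref{sharp}}

(1) For $N\ge2$ take the points $\frac1N,\frac2N,\ldots,\frac{N-1}N$ and $N\log N$. Moving the mass of $(\frac{j-1}N,\frac jN]$ to the $j$th of these points shows that, for every $0<\eta<1$,
\[
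\dv_{W_\eta}(\rho_N,\rho)\le\frac{1+(N\log N)^\eta}{N}\longrightarrow0.
\]
However, $\E w_j=1/N$ for every $\beta_N$, so
\[
\mathcal F_{\log\vec a^{(N)}}\Big(1;N,\frac{\beta_N}2\Big)=\E X_N\ge\log N,\qquad
\mathcal B_{\vec a^{(N)}}\Big(1;N,\frac{\beta_N}2\Big)=\E e^{X_N}\ge e^{\E X_N}\ge N.
\]
The right sides of \eqref{limF} and \eqref{limM} are finite. Indeed, Proposition~\ref{weak} applied to the points $\frac1N,\ldots,\frac NN$ shows that $\rho^{(c)}$ is supported in $[0,1]$.

(2) Let $f(x)$ be $e^{sx}$ or $x^s$. Fix $N$ and let $\theta\to0$. By \eqref{dir}, $\E w_jw_l=\theta/(N(N\theta+1))\to0$ for $j\ne l$. By symmetry, the weight vector therefore converges in law to a uniformly chosen vertex of the simplex, and $\E f(X)\to\int f\,\dv\rho_N$. We can thus choose $0<\beta_N\le N^{-2}$ with $|\E f(X_N)-\int f\,\dv\rho_N|\le1/N$. For this sequence $\E f(X_N)\to\int f\,\dv\rho$ by hypothesis, and the claim follows. \qed

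\section{Discussions}\label{s4}

\subsection{Comparison with earlier work}

From \cite{Zha25} we take the problem and the plan of reducing both limits to the weak convergence of one sequence of measures. That paper also observes that $\dv_{W_\eta}$ controls $g_{\rho_N}-g_\rho$ (Lemma 3.4 there), and it uses convexity to compare the tails of $\rho$ and $\rho^{(c)}$. For the convex ordering of Dirichlet means, see also \cite{LP14}. Behind Proposition~\ref{rep} lies the known fact that the Heckman--Opdam function interpolates normalised Jack polynomials \cite[Section 4]{MP20}.

The identity \eqref{finiteMK} is classical, and Stieltjes transforms of other orders of Dirichlet means are studied in \cite{LR04,Jam05}. Nakano, Trinh and Trinh pass to the limit in \eqref{finiteMK} for the classical $\beta$-ensembles in \cite{NTT25}. In \cite[Section 3]{NTT26} they do so for bounded functions of general points, where tightness is automatic. Mergny \cite[Lemma 3.3]{Mer26} uses the differentiated relation and its behaviour at $i\infty$ in the opposite direction, to deduce convergence of $\rho_n$ from that of $\rho_n^{(c)}$. In these three arguments $c>0$ is fixed. What we add is the use of \eqref{key} to treat unbounded points and all limits $c\ge0$ together, along with the moment conditions and the concave case of Lemma~\ref{tails}.

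\subsection{Scope of the argument}

The proof uses compactness, so it gives no rate of convergence, whereas the estimates in \cite{Zha25} give one for $c>1$ and imaginary $u$. Also, Proposition~\ref{sharp}(2) concerns the conclusion for all sequences $\beta_N=o(1/N)$ at a real argument. We do not claim that the moment conditions are necessary for one prescribed sequence $\beta_N$, or at a single non-real $u$.

\begin{thebibliography}{99}

\bibitem{BGCG22}
Benaych-Georges, F.; Cuenca, C.; Gorin, V. Matrix addition and the Dunkl transform at high temperature. Comm. Math. Phys. 394 (2022), 735--795.

\bibitem{Bil99}
Billingsley, P. Convergence of probability measures. Second edition. Wiley, New York, 1999.

\bibitem{BG15}
Borodin, A.; Gorin, V. General $\beta$-Jacobi corners process and the Gaussian free field. Comm. Pure Appl. Math. 68 (2015), 1774--1844.

\bibitem{CR90}
Cifarelli, D. M.; Regazzini, E. Distribution functions of means of a Dirichlet process. Ann. Statist. 18 (1990), 429--442.

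\bibitem{Cue18}
Cuenca, C. Asymptotic formulas for Macdonald polynomials and the boundary of the $(q,t)$-Gelfand--Tsetlin graph. SIGMA 14 (2018), Paper No. 001.

\bibitem{Cue21}
Cuenca, C. Universal behavior of the corners of orbital beta processes. Int. Math. Res. Not. 2021, no. 19, 14761--14813.

\bibitem{GM05}
Guionnet, A.; Ma\"ida, M. A Fourier view on the $R$-transform and related asymptotics of spherical integrals. J. Funct. Anal. 222 (2005), 435--490.

\bibitem{Jam05}
James, L. F. Functionals of Dirichlet processes, the Cifarelli--Regazzini identity and Beta-Gamma processes. Ann. Statist. 33 (2005), 647--660.

\bibitem{LP14}
Letac, G.; Piccioni, M. The Dirichlet curve of a probability in $\R^d$. arXiv:1405.4744, 2014.

\bibitem{LR04}
Lijoi, A.; Regazzini, E. Means of a Dirichlet process and multiple hypergeometric functions. Ann. Probab. 32 (2004), 1469--1495.

\bibitem{Mac95}
Macdonald, I. G. Symmetric functions and Hall polynomials. Second edition. Oxford University Press, 1995.

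\bibitem{Mer26}
Mergny, P. Stability of the Markov--Krein transform under classical convolutions. arXiv:2610.18436, 2026.

\bibitem{MP20}
Mergny, P.; Potters, M. Asymptotic behavior of the multiplicative counterpart of the Harish-Chandra integral and the $S$-transform. arXiv:2007.09421, 2020.

\bibitem{MP22}
Mergny, P.; Potters, M. Rank one HCIZ at high temperature: interpolating between classical and free convolutions. SciPost Phys. 12 (2022), 022.

\bibitem{NTT25}
Nakano, F.; Trinh, H. D.; Trinh, K. D. Classical beta ensembles and related eigenvalues processes at high temperature and the Markov--Krein transform. J. Math. Phys. 66 (2025), 053304.

\bibitem{NTT26}
Nakano, F.; Trinh, H. D.; Trinh, K. D. The spectral measures of random Jacobi matrices related to beta ensembles at high temperature and Dirichlet processes. arXiv:2601.13674, 2026.

\bibitem{Zha25}
Zhang, J. Matrix harmonic analysis at high temperature via the Dirichlet process. arXiv:2508.21349, 2025.

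\end{thebibliography}

\end{document}
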